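# Optimal Contextual Reliability: When Masking Features Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature that deserves trust on one input can mislead on the next. Ghosal et al. (2023) call this problem *contextual reliability*, and address it with Explicit Non-spurious feature Prediction (ENP), which predicts the features to keep and masks the rest. Their main theorem bounds the population accuracy of ENP in a Gaussian model with two contexts. We strengthen it in two ways.

First, in their model, a nonlinear feature predictor multiplies the error term due to the hidden context by $O\big((2\gamma/(1+\gamma^2))^{d/2}\big)$, where $\gamma$ is their noise parameter and $d$ the dimension. We determine the best regret of any classifier, with the exact constant as $\gamma\to0$, and attain it with a variant of ENP.

Second, we remove the restrictions to Gaussian data and two contexts. For any number of conditionally independent, label-symmetric features with arbitrary spurious correlations, ENP with a reweighted feature-prediction loss is minimax optimal among all classifiers, up to a factor that depends only on the invariant feature.

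## 1 Introduction

Robust learning methods usually decide once which features to trust. This can be wasteful. Consider a bedside monitor that combines several sensors. An optical pulse reading is valuable while the patient is still, but can be systematically misleading while the patient moves. With many sensors, any subset may be usable at a given moment, and the monitor must infer that subset from the readings.

Ghosal et al. [1] formalize such problems and propose ENP. Their Theorem 5.1 compares it with four baselines on a Gaussian distribution with two contexts. It leaves three gaps:

- The guarantee for ENP on the minority context falls below chance when the noise parameter $\gamma$ is small enough.
- The guarantee on the majority context approaches Bayes accuracy only when a separate context cue becomes noiseless.
- There is no lower bound on the cost of not observing the context.

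Could some other classifier do much better than predicting a mask? We answer this at two levels.

In the model of [1], a nonlinear feature predictor with a modified mask approaches Bayes accuracy on both contexts as $\gamma\to0$, even with no cue. Its regret is
$$(1+o(1))\,\frac{2\Phi(s)-1}{\Gamma(1+d/2)}\;\gamma^d\Big(d\log\frac1\gamma\Big)^{d/2},$$
where $s$ is the signal-to-noise ratio of the invariant feature. No classifier improves the leading constant, and no linearly gated linear classifier has vanishing regret (Theorem 5.1).

We then allow $m$ context-dependent features with general laws, all $2^m$ patterns of reliability, and arbitrary spurious correlations. The best worst-context performance of any classifier is given, up to constants, by the optimal value of an explicit feature-prediction loss. ENP attains it (Theorem 5.2). The constants depend neither on $m$ nor on the laws of these features. For Gaussian features, this yields a necessary and sufficient condition on how large $m$ can be (Corollary 5.3).

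## 2 Related Works

**Context-dependent features.** The closest work is [1], whose baselines include invariant risk minimization [2] and group robust optimization [3]. We know of no later sharpening of its theorem. Eastwood et al. [4] add the log-odds of conditionally independent stable and unstable features. Zuo and Wang [5] select covariates separately for each environment. Both use an unlabeled sample from the test environment, whereas our classifier sees one input. Conditional stochastic gates [6] select features from observed context variables, and are compared theoretically with context-free gates. Our comparison class contains all classifiers.

**Testing with unreliable sources.** Clipping and censoring of likelihood ratios are classical in robust testing [7, 8]. Cavorsi et al. [9] analyze a two-stage rule that uses trust observations to filter binary reports, given the proportion of malicious senders. Guo and Kong [10] study the regret of aggregating experts when a majority are truthful. We allow general observation laws and any number of spurious features. Our lower bound adapts the idea that adversarial reports can cancel honest ones [11].

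**Borrowed techniques.** Weighting a gate's errors by their downstream cost is familiar from learning to defer [12]. The symmetry of log-likelihood ratios that we use is standard in coding theory [13]. The quantity $\Omega(m)$ below has the form of the dependence-testing bound in channel coding, and Corollary 5.3 parallels the normal approximation there [14].

## 3 The Setting of Contextual Reliability with Many Features

**Preliminaries.** The label $y$ is uniform on $\{-1,1\}$ in every context. Classifiers may be randomized and do not observe the context. We write $\mathrm{acc}_c(f)$ for accuracy in context $c$, and $\varphi,\Phi$ for the standard normal density and distribution function. As in the main theorem of [1], training has population access to annotated data.

### 3.1 Background: The Two-Context Gaussian Model

In [1], the input has three blocks $x_1,x_2,x_3\in\mathbb R^d$, independent given the label and the context:

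| | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| $c_1$ | $\mathcal N(y\mu,\sigma^2I)$ | $\mathcal N(y\mu,\gamma\sigma^2I)$ | $\mathcal N(\mu,\eta^2I)$ |
| $c_2$ | $\mathcal N(y\mu,\sigma^2I)$ | $\mathcal N(-y\mu,\sigma^2I/\gamma)$ | $\mathcal N(-\mu,\eta^2I)$ |

Context $c_1$ has probability $p_c\in(0,1)$. The annotations keep $\{x_1,x_2\}$ in $c_1$ and $\{x_1\}$ in $c_2$. Put $s=\|\mu\|/\sigma>0$ and $t=\|\mu\|/\eta$. We allow every $\gamma\in(0,1]$, and also $t=0$, meaning that $x_3$ is pure noise. Define
$$a_0=\Phi(s),\quad a_1=\Phi\big(s\sqrt{1+1/\gamma}\big),\quad a_2=\Phi\big(s\sqrt{1+\gamma}\big),\quad a_-=\Phi\Big(\frac{s(\gamma-1)}{\sqrt{\gamma^2+1/\gamma}}\Big).$$

For $\gamma\ll1$, Theorem 5.1 of [1] gives the following accuracies on $(c_1,c_2)$:

- The invariant and the worst-context linear predictors obtain $(a_0,a_0)$.
- Linear risk minimization obtains $(a_1,a_-)$ as $p_c\to1$.
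- Separate classifiers, each evaluated in its own context, obtain the Bayes accuracies $(a_1,a_2)$.
- For $p_c\ge1/2$, ENP obtains at least
$$\Big(\Phi(t)\,a_1,\ \ \Phi(t)\,\Phi\big(s/\sqrt{1+\gamma^{-3}}\big)\Big).\tag{1}$$

The second entry of (1) tends to $\Phi(t)/2$ as $\gamma\to0$. In this model we measure regret by $R_i(f)=a_i-\mathrm{acc}_{c_i}(f)$ for $i=1,2$.

### 3.2 Our Setting: General Laws and Arbitrary Masks

The input is $(\xi_0,\xi_1,\dots,\xi_m)$. Each feature lies in a $\sigma$-finite measure space with a measure-preserving involution, such as negation. The words *even* and *odd* refer to this involution. Any cue about a feature's reliability is counted as part of that feature.

For $j\ge0$, fix an even probability density $P_j$ and an odd *margin* $\delta_j$ with $|\delta_j|<1$. For $j\ge1$, fix another even probability density $Q_j$.

A **context** $c$ consists of a set $S\subseteq[m]$ of reliable features and, for each $j\in[m]\setminus S$, an arbitrary odd function $r_j$ with $|r_j|\le1$. Given $y$, the features are independent, with densities
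$$P_j\,(1+y\delta_j)\quad\text{for }j\in S\cup\{0\},\qquad Q_j\,(1+yr_j)\quad\text{otherwise}.$$
Thus a spurious feature has a fixed marginal law, but its relation to the label can change freely.

Let $\ell_j=\operatorname{artanh}\delta_j$. An oracle that is told $S$ can predict $\operatorname{sgn}(\ell_0+\sum_{j\in S}\ell_j)$. Call its accuracy $a(S)$. Knowing $S$ guarantees no more than this, because every $r_j$ may vanish. Our objective is
$$\mathrm{Gap}(f)=\sup_c\,\big[a(S_c)-\mathrm{acc}_c(f)\big].$$

Our only regularity condition concerns the invariant feature.

**Assumption 3.1.** For some $b\ge1$, the variable $U=y\,\ell_0(\xi_0)$ has a density that is at most $b$ everywhere and at least $1/b$ on $[-1/b,1/b]$.

The Gaussian model is the case $m=1$, $\xi_0=x_1$, $\xi_1=(x_2,x_3)$, where the involutions negate $x_1$ and $x_2$. Here $\ell_0=\mu^\top x_1/\sigma^2$ and $\ell_1=\mu^\top x_2/(\gamma\sigma^2)$. Context $c_1$ has $S=\{1\}$. Context $c_2$ has $S=\emptyset$ and $r_1=-\tanh(\gamma\mu^\top x_2/\sigma^2)$. Since $U\sim\mathcal N(s^2,s^2)$, Assumption 3.1 holds with $b$ depending only on $s$.

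## 4 How to Train the Two Stages?

### 4.1 The Target Model

We fit a sum of odd scores $\psi_j(\xi_j)$ over the features annotated as reliable, using the exponential loss. In a context with reliable set $S$, this loss equals
$$\prod_{j\in S\cup\{0\}}\int P_j\,(\cosh\psi_j-\delta_j\sinh\psi_j).$$
Each integrand is minimized at $\psi_j=\ell_j$, so the same scores are optimal in every context.

A feature predictor is a tuple $A=(A_1,\dots,A_m)$ of even sets, and it keeps $\xi_j$ when $\xi_j\in A_j$. The resulting ENP classifier is
$$f_A=\operatorname{sgn}\Big(\ell_0(\xi_0)+\sum_{j=1}^m\ell_j(\xi_j)\,\mathbf 1\{\xi_j\in A_j\}\Big).$$

In the Gaussian model the target is linear, with direction $(\gamma\mu,\mu,0)$. This is the direction analyzed in [1]. That paper also imposes a norm constraint, but its proof passes to the 0–1 loss, for which scale is irrelevant.

### 4.2 The Feature Predictor

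**Two Gaussian contexts.** We compare three versions of ENP.

- $\mathrm{ENP}_{\rm lin}$, the classifier of [1], keeps $x_2$ when $\mu^\top x_3>0$.
- $\mathrm{ENP}_{\rm all}$ minimizes the same balanced context-prediction loss over all functions of $(x_2,x_3)$. It therefore keeps $x_2$ when $P_1\ge Q_1$.
- $\mathrm{ENP}_{\rm soft}$ uses that same set, but multiplies a rejected $x_2$ by $-\gamma^2$ instead of $0$. Equivalently, it chooses between the two per-context Bayes rules.

**The general setting.** With many features, the two kinds of mistake need different weights. Define
$$h_j=\int\delta_j^2P_j,\qquad \alpha_j=\int_{A_j^c}\delta_j^2P_j,\qquad \beta_j=\int_{A_j}|\delta_j|\,Q_j,$$
and let $\Pi=\{\pi\in[0,1]^m:\sum_j\pi_jh_j\le1\}$. We propose the loss
$$\mathcal L(A)=\max_{\pi\in\Pi}\sum_j\pi_j\alpha_j+\sum_j\beta_j,\qquad \mathcal L^\star=\inf_A\mathcal L(A).\tag{2}$$

Dropping a reliable feature costs its squared margin, while keeping a spurious one costs its absolute margin. Mistakes of the second kind accumulate over all features. Mistakes of the first kind matter only until enough evidence has been collected, which explains the budget in $\Pi$.

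The loss is determined by any annotated distribution in which each feature is sometimes reliable and sometimes spurious. Two training contexts can therefore suffice for all $2^m$ patterns.

## 5 Analysing the Optimality of ENP

**Setup.** On $\mathbb R^d\times\mathbb R$, let $p$ be the density of $\mathcal N(0,\gamma I)\otimes\mathcal N(t,1)$, and let $q$ be that of $\mathcal N(0,I/\gamma)\otimes\mathcal N(-t,1)$. Define
$$\Omega(\lambda)=\int\min(p,\lambda q),\qquad B=\Big(\frac{2\gamma}{1+\gamma^2}\Big)^{d/2},\qquad \varepsilon_\gamma=\frac{\gamma^d\,(d\log(1/\gamma))^{d/2}}{\Gamma(1+d/2)}.$$

A classifier is *linearly gated* if the sign of an affine function of $x$ chooses between two rules of the form $\operatorname{sgn}(w_1^\top x_1+w_2^\top x_2)$. An identically zero score means a fair coin. This class contains the architecture of [1] with any weights. All proofs are in Appendix B.

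**ENP can approach Bayes accuracy without a context cue.** The spread of $x_2$ differs between the two contexts, so $x_2$ carries evidence about its own reliability. A nonlinear feature predictor can use this evidence.

**Theorem 5.1 (optimal test accuracies on population data).** *In the model of Section 3.1, the following hold for all $d,s,t,\gamma,p_c$, with a constant $C_s>0$ depending only on $s$.*

1. *The accuracies of $\mathrm{ENP}_{\rm lin}$ are exactly $\Phi(t)a_1+\Phi(-t)a_0$ on $c_1$ and $\Phi(t)a_0+\Phi(-t)a_-$ on $c_2$.*
2. *The accuracies of $\mathrm{ENP}_{\rm all}$ are at least $a_1-\Omega(2)$ and $a_0-\Omega(2)$. For $\mathrm{ENP}_{\rm soft}$,*
$$R_1+R_2\le\Omega(2)\le3B\,\Phi(-t).$$
3. *Every classifier has $R_1+R_2\ge\Omega(2)/C_s$. Every linearly gated classifier has $R_1+R_2\ge\Phi(-t)/C_s$.*
4. *As $\gamma\to0$ with $d,s,t$ fixed,*
$$\inf_f\max_iR_i(f)\ \sim\ (R_1+R_2)(\mathrm{ENP}_{\rm soft})\ \sim\ (2\Phi(s)-1)\,\varepsilon_\gamma .$$

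Part 1 is an elementary tightening of (1), whose second entry counts the variance of $x_2$ even after it is masked. The bounds in part 2 exceed both entries of (1) whenever $B\le1/6$. This holds in every dimension for $\gamma\le1/72$. Parts 3 and 4 show that the regret of $\mathrm{ENP}_{\rm soft}$ is optimal, and that a linear gate cannot reach it.

**ENP is minimax optimal for any number of features.** The next result compares ENP with all classifiers, including those that use soft weights or infer the reliable set jointly from all features.

**Theorem 5.2 (minimax optimality of ENP).** *In the setting of Section 3.2, under Assumption 3.1, every feature predictor $A$ and every classifier $f$ satisfy*
$$\mathrm{Gap}(f_A)\le3b\,\mathcal L(A),\qquad \mathrm{Gap}(f)\ge\frac{\mathcal L^\star}{1024\,b^4}.$$
*Moreover, there are $\lambda_1,\dots,\lambda_m\in[0,1]$ such that the sets $A_j=\{\lambda_j|\delta_j|P_j\ge Q_j\}$ satisfy*
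$$\mathrm{Gap}(f_A)\le3072\,b^5\,\inf_f\mathrm{Gap}(f).$$

The features may have different laws and may be arbitrarily weak. The upper bound holds for every $A$, so it also covers an imperfectly trained feature predictor.

**The number of Gaussian features has a sharp threshold.** Let $\xi_0=x_1$, and give each of $\xi_1,\dots,\xi_m$ the triple $(P_1,\delta_1,Q_1)$ of the pair $(x_2,x_3)$. Put
$$D=2t^2+d\Big(\log\frac1\gamma-\frac{1-\gamma^2}2\Big),\qquad V=4t^2+\frac{d(1-\gamma^2)^2}2 .$$

**Corollary 5.3 (how many features can be handled).** *Both $\inf_f\mathrm{Gap}(f)$ and $\inf_A\mathrm{Gap}(f_A)$ equal $\Omega(m)$ up to factors depending only on $s$. For fixed $s$ and any sequence of parameters $(m,d,\gamma,t)$, they tend to zero if and only if*
$$\frac{D-\log m}{1+\sqrt V}\to\infty .$$
*In contrast, applying the gate of $\mathrm{ENP}_{\rm lin}$ to each feature gives $\mathrm{Gap}\ge(\Phi(s)-\frac12)(1-\Phi(t)^m)$.*

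For example, take $\gamma=1$ and $t\to\infty$, so that only the cue reveals reliability. The gate of [1] is then the best unweighted feature predictor, yet it requires $\log m\le(\frac12+o(1))t^2$. The loss (2) succeeds up to $\log m=(2-o(1))t^2$, and no classifier improves the constant $2$.

## 6 Conclusion

We determined the optimal regret in the model of [1], and showed that feature masking is minimax optimal up to constants in a much larger family of problems. The results concern population accuracy. The general theorem relies on conditional independence and label symmetry, and we have not optimized its constants. Finite-sample versions, correlated reliable features, and cues shared by several features remain open.

## Appendix A. Additional details for the setup in Section 5

**Coordinates.** Rotate so that $e=\mu/\|\mu\|$ is the first basis vector. Put $u=e^\top x_1/\sigma$, $v=x_2/\sigma$ and $z=e^\top x_3/\eta$. The remaining coordinates are independent noise, and serve only to randomize a classifier. The densities of $(u,v,z)$ given $(c_i,y)$ are
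$$g_{1,y}=\varphi(u-ys)\,p(v-yse,z),\qquad g_{2,y}=\varphi(u-ys)\,q(v+yse,z).$$
Their likelihood ratios are
$$g_{1,+}/g_{1,-}=e^{2s(u+v_1/\gamma)},\qquad g_{2,+}/g_{2,-}=e^{2s(u-\gamma v_1)}.\tag{3}$$
The marginals of $(v,z)$ in the two contexts are $P=\frac12\sum_\pm p(v\pm se,z)$ and $Q=\frac12\sum_\pm q(v\pm se,z)$. With $\Lambda=d\log(1/\gamma)$, the ratio $L=p/q$ satisfies
$$\log L(v,z)=\Lambda+2tz-(1/\gamma-\gamma)\|v\|^2/2.\tag{4}$$

**Rules.** Let $f_0=\operatorname{sgn}u$, $f_1=\operatorname{sgn}(u+v_1/\gamma)$ and $f_2=\operatorname{sgn}(u-\gamma v_1)$. By (3), $f_1$ and $f_2$ are the Bayes rules of the two contexts. The means and variances of these scores show that $f_0$ has accuracies $(a_0,a_0)$, that $f_1$ has $(a_1,a_-)$, and that $f_2$ has $a_2$ on $c_2$.

All three versions of ENP use $f_1$ when they keep $x_2$. Otherwise $\mathrm{ENP}_{\rm soft}$ uses $f_2$, and the other two use $f_0$.

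**Regrets.** With $\Delta_i=(g_{i,+}-g_{i,-})/2$, we have $R_i(f)=\int|\Delta_i|\Pr(f\ne f_i\mid u,v,z)$. Where $f_1\ne f_2$, any prediction disagrees with one of them. The symmetry $(u,v)\mapsto(-u,-v)$ therefore gives, for every $\theta>0$ and every $f$,
$$\theta R_1+R_2\ge\int\min\big\{\theta(g_{1,+}-g_{1,-})_+,\ (g_{2,-}-g_{2,+})_+\big\}.\tag{5}$$

## Appendix B. Proofs for the analysis in Section 5

### B.1 Proof for Theorem 5.1

We begin with three facts about $\Omega$. We use Anderson's inequality [15]: a centered Gaussian measure gives a convex set that is symmetric about the origin at least as much mass as any translate of that set.

**Lemma B.1 (Gaussian overlap).** *For every $\lambda>0$:*

*(a) $\Omega(\lambda)\le2\sqrt\lambda\,B\,\Phi(-t)$.*

*(b) $\int\min(P,\lambda Q)\le\Omega(2\lambda)\le2\Omega(\lambda)$.*

*(c) $\Omega(\lambda)\sim\lambda\varepsilon_\gamma$ as $\gamma\to0$ with $\lambda,d,t$ fixed.*

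*Proof.* (a) For $n,n'>0$ and a standard normal $Z$,
$$\int\min\{n\varphi(z-t),\,n'\varphi(z+t)\}\,dz=\sqrt{nn'}\,e^{-t^2/2}\;\mathbb E\,e^{-|tZ+\frac12\log(n/n')|}.$$
By Anderson's inequality applied to level sets, the expectation is largest when $n=n'$. So the integral is at most $2\sqrt{nn'}\,\Phi(-t)$. Take $n$ to be the $\mathcal N(0,\gamma I)$ density at $v$, and $n'$ to be $\lambda$ times the $\mathcal N(0,I/\gamma)$ density. Then $\int\sqrt{nn'}\,dv=\sqrt\lambda B$.

(b) By (4), each $z$-section of $E=\{L\ge2\lambda\}$ is a centered ball, possibly empty or all of $\mathbb R^d$. Let $E'$ be the union of the translates of $E$ by $(\pm se,0)$. Then $P(E'^c)\le p(E^c)$, and Anderson's inequality gives $Q(E')\le2q(E)$. Hence
$$\int\min(P,\lambda Q)\le p(E^c)+2\lambda q(E)=\Omega(2\lambda).$$
The second inequality holds pointwise for the integrands.

(c) Write $\Omega(\lambda)=\int_0^\lambda q(L>r)\,dr$. By (4),
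$$q(L>r)=\Pr\Big(\frac{\chi_d^2}2<\frac{\gamma^2(\Lambda+2tz-\log r)_+}{1-\gamma^2}\Big),$$
with $z\sim\mathcal N(-t,1)$ independent of $\chi_d^2$. We have $\Pr(\chi_d^2/2<x)\le x^{d/2}/\Gamma(1+d/2)$, and the ratio of the two sides tends to one as $x\downarrow0$.

For fixed $r$ and $z$, the conditional probability divided by $\varepsilon_\gamma$ thus tends to one. For small $\gamma$, it is at most a constant times $(1+2t|z|+|\log r|)^{d/2}$. Dominated convergence finishes the proof. ∎

We now prove the theorem.

*Linear ENP.* The gate depends only on $z$. Given the context, $z$ is independent of $(u,v,y)$, and the gate is correct with probability $\Phi(t)$. Averaging the accuracies of $f_0$ and $f_1$ gives part 1.

*Nonlinear ENP.* Let $A=\{P\ge Q\}$. Both nonlinear versions agree with $f_1$ on $A$, so each loses at most $P(A^c)$ against $a_1$ on $c_1$. Off $A$ they agree with $f_0$ and $f_2$ respectively. So on $c_2$ they lose at most $Q(A)$ against $a_0$ and $a_2$ respectively. Lemma B.1 gives
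$$P(A^c)+Q(A)=\int\min(P,Q)\le\Omega(2)\le3B\,\Phi(-t),$$
which proves part 2.

*Arbitrary classifiers.* Take $\theta=1$ in (5), and restrict the integral to $u\in[-s/2,-s/4]$ and $v_1\ge s$. By (3), each difference is then at least $1-e^{-s^2/2}$ times its first term. Also $\varphi(u\pm s)\ge\varphi(3s/2)$. Since $\min(p,q)$ is even in $v$,
$$R_1+R_2\ge\frac s4\,\varphi(3s/2)\,(1-e^{-s^2/2})\,\frac{\Omega(1)}2.$$
As $\Omega(1)\ge\Omega(2)/2$, this proves the first claim of part 3.

*Linearly gated classifiers.* First consider one linear rule $(w_1,w_2)$. Its accuracies are
$$\Phi\Big(\frac{s\,e^\top(w_1+w_2)}{\sqrt{\|w_1\|^2+\gamma\|w_2\|^2}}\Big),\qquad\Phi\Big(\frac{s\,e^\top(w_1-w_2)}{\sqrt{\|w_1\|^2+\|w_2\|^2/\gamma}}\Big),$$
with $0/0=0$. If $e^\top w_2\le\|w_1\|/5$, the first is at most $\Phi(6s/5)$. Otherwise the second is at most $\Phi(4s/5)$. Since $a_1\ge\Phi(\sqrt2s)$ and $a_2\ge\Phi(s)$, the rule has
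$$R_1+R_2\ge K_s:=\min\{\Phi(\sqrt2s)-\Phi(6s/5),\ \Phi(s)-\Phi(4s/5)\}>0.$$

Now let $f$ use the linear rule $f'$ when $G_0(x_1,x_2)+G_3(x_3)>0$, and $f''$ otherwise. Here $G_0$ is linear and $G_3$ is affine. The regret integrands of $f'$ and $f''$ are invariant under negating $(x_1,x_2)$. So each places at least half its mass on $\{G_0\ge0\}$, and at least half on $\{G_0\le0\}$. Given the context, $x_3$ is independent of $(x_1,x_2,y)$. With $\rho_i=\Pr_{c_i}(G_3>0)$, it follows that
$$R_i(f)\ge\tfrac12\big[\rho_iR_i(f')+(1-\rho_i)R_i(f'')\big].$$
Summing gives $R_1(f)+R_2(f)\ge\frac12K_s(1-|\rho_1-\rho_2|)$. The two laws of $x_3$ have total variation distance $1-2\Phi(-t)$. The sum is therefore at least $K_s\Phi(-t)$, which completes part 3.

*The exact constant: lower bound.* Fix $\theta>0$ and $u<0$. Put $n=\theta\varphi(u-s)/2$ and $n'=\varphi(u+s)-\varphi(u-s)>0$. For small $\gamma$ and all $v_1\ge s/2$, (3) shows that the integrand of (5) is at least $\min(np,n'q)$, evaluated at $(v-se,z)$. By Lemma B.1(c), its integral over $(v,z)$ is at least
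$$n\,\Omega(n'/n)-n\,\Phi\big(-s/(2\sqrt\gamma)\big)\sim n'\varepsilon_\gamma.$$
Since $\int_{u<0}n'\,du=2\Phi(s)-1$, Fatou's lemma gives
$$\liminf_{\gamma\to0}\ \varepsilon_\gamma^{-1}\inf_f(\theta R_1+R_2)\ge2\Phi(s)-1.$$
Now use $\max_iR_i\ge(\theta R_1+R_2)/(1+\theta)$ and let $\theta\downarrow0$.

*The exact constant: upper bound.* For $\mathrm{ENP}_{\rm soft}$ we have $R_1\le P(A^c)$. By symmetry, this probability may be computed under $p(v-se,z)$. Since $P\ge p(v-se,z)/2$ and $Q\le q(0,z)$,
$$R_1\le\Pr\big(\chi_d^2/2>\Lambda+2tz-\log2\big),\qquad z\sim\mathcal N(t,1).$$
Uniformly over real $x$, the gamma tail satisfies $\Pr(\chi^2_d/2>x)=O_d\big((1+|x|)^{(d/2-1)_+}e^{-x}\big)$. Thus $R_1=O(\gamma^d\Lambda^{(d/2-1)_+})=o(\varepsilon_\gamma)$.

For $R_2$, write $g_{2,y}=\varphi(u-ys)\,Q\,(1+yr_1)$ with $r_1=-\tanh(\gamma sv_1)$. For fixed $(v,z)$, the function $\Delta_2$ has constant sign on $\{u:f_1\ne f_2\}$. Its positive and negative parts each integrate over $u$ to at most $Q\,(\Phi(s)-\frac12+|r_1|)$. Hence
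$$R_2\le\big(\Phi(s)-\tfrac12\big)Q(A)+\int_A|r_1|\,Q.$$
Split the last integral at $|v_1|=2s$, and use $Q\le P$ on $A$. It is at most $2\gamma s^2Q(A)+2\Phi(-s/\sqrt\gamma)$.

Finally, $Q(A)\le\Omega(2)\sim2\varepsilon_\gamma$. So $R_1+R_2\le(2\Phi(s)-1+o(1))\varepsilon_\gamma$, which proves part 4. ∎

### B.2 Proof for Theorem 5.2

Both bounds follow from one estimate on the cost of discarding reliable evidence.

Let $\nu_j$ be even, with $0\le\nu_j\le P_j$. Draw $\xi_j$ as a reliable feature, and keep it with probability $\nu_j(\xi_j)/P_j(\xi_j)$. Let $W_j=y\ell_j(\xi_j)$ if it is kept, and $W_j=0$ otherwise. The involution shows that the law of $W_j$ given $y$ does not depend on $y$, and that for $\psi\ge0$,
$$\mathbb E\,\psi(W_j)=\int\nu_j\,\frac{e^{|\ell_j|}\psi(|\ell_j|)+e^{-|\ell_j|}\psi(-|\ell_j|)}{2\cosh\ell_j}+\Big(1-\int\nu_j\Big)\psi(0).\tag{6}$$
The same holds for $U$, with $\nu_0=P_0$. In particular, $U,W_1,\dots,W_m$ are independent. Define
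$$\mathcal E(\nu)=\Pr\Big(U+\sum_{j=1}^mW_j\le0\Big),\qquad H(\nu)=\sum_{j=1}^m\int\delta_j^2\nu_j.$$

**Lemma B.2 (cost of discarding evidence).** *Suppose $0\le\nu_j'\le\nu_j\le P_j$ are even for all $j$. Write $H=H(\nu)$ and $H'=H(\nu')$. Then*
$$\mathcal E(\nu')-\mathcal E(\nu)\le b\,e^{(1-H')/2}\,(H-H').$$
*If $H\le1/(64b^2)$, then also*
$$\mathcal E(\nu')-\mathcal E(\nu)\ge\frac{H-H'}{8b^2}.$$

*Proof.* Call a variable $W$ *balanced* if the measure $e^{-\tau}\Pr(W\in d\tau)$ is even. By (6), $U$ and the $W_j$ are balanced. Sums of independent balanced variables are balanced, because these measures convolve. The density of $U$ is therefore $e^\tau\kappa_0(\tau)$ with $\kappa_0$ even. Considering $\tau\ge0$ shows that $\kappa_0\le b$.

Change $\nu$ into $\nu'$ one coordinate at a time. At step $j$, let $T$ be the sum of the $W_i$ with $i\ne j$, each under its current law. Then $W=U+T$ has density $e^\tau\kappa(\tau)$, where
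$$\kappa(\tau)=\mathbb E\big[e^{-T}\kappa_0(\tau-T)\big]$$
is even.

Let $Y$ be independent of $W$ and equal $\pm\lambda$ with probabilities $e^{\pm\lambda}/(2\cosh\lambda)$, where $\lambda\ge0$. Adding $Y$ to $W$ lowers the error probability by
$$G(\lambda)=\frac{e^\lambda\Pr(-\lambda<W\le0)-e^{-\lambda}\Pr(0<W\le\lambda)}{2\cosh\lambda}=\int_0^\lambda\frac{\sinh(\lambda-\tau)}{\cosh\lambda}\,\kappa(\tau)\,d\tau.\tag{7}$$
By (6), step $j$ raises $\mathcal E$ by $\int(\nu_j-\nu_j')\,G(|\ell_j|)$. It therefore suffices to compare $G(\lambda)$ with $\delta^2$, where $\delta=\tanh\lambda$.

We have $\delta^2/2\le1-\operatorname{sech}\lambda\le\delta^2$. By (6), $\mathbb Ee^{-W_i}=1-\int\tilde\nu_i(1-\operatorname{sech}\ell_i)$, where $\tilde\nu_i\in\{\nu_i,\nu_i'\}$ is the current density. Multiplying over $i\ne j$, and using $\int\delta_j^2\nu_j'\le1$, gives
$$1-H\le\mathbb Ee^{-T}\le e^{(1-H')/2}.\tag{8}$$

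For the upper bound, $\kappa\le b\,\mathbb Ee^{-T}$. So (7) and (8) give
$$G(\lambda)\le b\,e^{(1-H')/2}(1-\operatorname{sech}\lambda)\le b\,e^{(1-H')/2}\delta^2.$$

For the lower bound, $T$ is balanced, so $\mathbb E\operatorname{sech}T=\mathbb Ee^{-T}$. Hence (8) gives
$$\mathbb E\tanh^2T\le2\,\mathbb E(1-\operatorname{sech}T)\le2H.$$
Since $\tanh(1/(2b))\ge1/(4b)$, Markov's inequality gives $\Pr(|T|>1/(2b))\le32b^2H\le\frac12$. By Assumption 3.1, the density of $W$ is then at least $1/(2b)$ on $[-1/(2b),0]$. As $\kappa$ is even, $\kappa\ge1/(2b)$ on $[0,1/(2b)]$.

For $0\le\tau\le\delta/(2b)$ we have
$$\frac{\sinh(\lambda-\tau)}{\cosh\lambda}=(\delta-\tanh\tau)\cosh\tau\ge\delta/2.$$
Restricting (7) to this interval gives $G(\lambda)\ge\delta^2/(8b^2)$. ∎

The second lemma gives a dual form of the loss (2). Define
$$F_j(\lambda)=\int\min\{\lambda\delta_j^2P_j,\ |\delta_j|Q_j\},\qquad F^\star=\max_{\pi\in\Pi}\sum_jF_j(\pi_j).$$

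**Lemma B.3 (threshold predictors).** *We have $F^\star\le\mathcal L^\star$. There is also $\lambda\in\Pi$ such that the sets $A_j=\{\lambda_j|\delta_j|P_j\ge Q_j\}$ satisfy $\mathcal L(A)\le2F^\star$.*

*Proof.* For any sets $A_j$ we have $F_j(\pi_j)\le\pi_j\alpha_j+\beta_j$. This gives the first claim.

Write $\alpha_j(\lambda)$ and $\beta_j(\lambda)$ for the costs of the set $\{\lambda|\delta_j|P_j\ge Q_j\}$. Then $F_j(\lambda)=\lambda\alpha_j(\lambda)+\beta_j(\lambda)$, and $\alpha_j$ is nonincreasing and right-continuous. Let $\lambda_j$ be the least $\lambda\in[0,1]$ with $\alpha_j(\lambda)\le F^\star h_j$. If there is none, set $\lambda_j=1$.

Suppose that $Z=\sum_j\lambda_jh_j>1$. Then $\pi_j=\lambda_j/Z$ defines a point of $\Pi$. Whenever $\lambda_j>0$ we have $0<\pi_j<\lambda_j$, so
$$F_j(\pi_j)\ge\pi_j\alpha_j(\pi_j)>F^\star\pi_jh_j.$$
Summing contradicts the definition of $F^\star$. Hence $(\lambda_j)_j\in\Pi$.

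For each $j$, either $\alpha_j(\lambda_j)\le F^\star h_j$ or $\lambda_j=1$. So every $\pi\in\Pi$ satisfies $\pi_j\alpha_j(\lambda_j)\le F^\star\pi_jh_j+\lambda_j\alpha_j(\lambda_j)$. It follows that
$$\mathcal L(A)\le F^\star+\sum_jF_j(\lambda_j)\le2F^\star.\qquad∎$$

We now prove the theorem.

*Spurious features that are kept.* Fix a context with reliable set $S$. The variable $U$ is independent of $(y,\xi_1,\dots,\xi_m)$, and its distribution function is $b$-Lipschitz. Deleting a spurious term $j$ from the score of $f_A$ thus changes the error by at most
$$\int_{A_j}\min(1,b|\ell_j|)\,Q_j\le2b\,\beta_j.$$
Here we used $\min(1,\lambda)\le2\tanh\lambda$ for $\lambda\ge0$. Deleting all spurious terms changes the error by at most $2b\sum_j\beta_j$.

*Reliable features that are dropped.* Let $\nu_j=\mathbf 1\{j\in S\}P_j$ and $\nu_j'=\mathbf 1_{A_j}\nu_j$. The oracle has error $\mathcal E(\nu)$. The score left after the deletions has error $\mathcal E(\nu')$.

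Put $M=\max_{\pi\in\Pi}\sum_j\pi_j\alpha_j$. Since $\mathbf 1_S/\max(1,H)\in\Pi$,
$$H-H'=\sum_{j\in S}\alpha_j\le M\max(1,H).$$
We bound $\mathcal E(\nu')-\mathcal E(\nu)$ in three cases.

- If $M>1/2$, it is at most $1<2M$.
- If $H\le1$, Lemma B.2 bounds it by $\sqrt e\,bM$.
- If $H>1$ and $M\le1/2$, then $H'\ge H/2$. Lemma B.2 bounds it by $\sqrt e\,bMHe^{-H/4}\le4bM/\sqrt e$.

Each bound is at most $3bM$. Adding the cost of the spurious terms proves $\mathrm{Gap}(f_A)\le3b\,\mathcal L(A)$.

*Arbitrary classifiers.* We choose the spurious correlations so that they cancel part of the reliable evidence. Let $\pi$ attain $F^\star$, and put $\varepsilon=1/(64b^2)$. Define
$$\omega_j=\min\Big\{1,\frac{Q_j}{\pi_j|\delta_j|P_j}\Big\},\qquad r_j=-\frac{\varepsilon\pi_j\,\omega_j\,\delta_jP_j}{(1-\varepsilon\pi_j)\,Q_j}.$$
Set $\omega_j=1$ where its denominator vanishes. Set $r_j=0$ where $Q_j=0$, noting that its numerator also vanishes there. Then $\omega_j$ is even, $r_j$ is odd, and $|r_j|\le\varepsilon/(1-\varepsilon)\le1$.

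Draw a context by placing each $j$ in $S$ independently with probability $\varepsilon\pi_j$, and using $r_j$ otherwise. Put $\nu_j=\varepsilon\pi_jP_j$ and $\nu_j'=(1-\omega_j)\nu_j$. The average error of the oracle is $\mathcal E(\nu)$.

After averaging over $S$, the features are still independent given $y$. Feature $j$ has density
$$\nu_j(1+y\delta_j)+(1-\varepsilon\pi_j)Q_j(1+yr_j)=\nu_j'(1+y\delta_j)+\big[\omega_j\nu_j+(1-\varepsilon\pi_j)Q_j\big].$$
The bracket is nonnegative and does not depend on $y$.

Generate the data from the right-hand side, and let $I_j$ indicate that $\xi_j$ came from its first term. Even if all the $I_j$ are revealed, the Bayes rule is $\operatorname{sgn}(\ell_0+\sum_jI_j\ell_j)$, whose error is $\mathcal E(\nu')$. Every classifier therefore has average error at least $\mathcal E(\nu')$.

Here $H=\varepsilon\sum_j\pi_jh_j\le\varepsilon$ and $H-H'=\varepsilon\sum_jF_j(\pi_j)=\varepsilon F^\star$. A supremum over contexts is at least an average, so Lemma B.2 gives
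$$\mathrm{Gap}(f)\ge\mathcal E(\nu')-\mathcal E(\nu)\ge\frac{F^\star}{512\,b^4}.$$
By Lemma B.3, $F^\star\ge\mathcal L^\star/2$, which proves the lower bound. The threshold predictor of that lemma satisfies
$$\mathrm{Gap}(f_A)\le6bF^\star\le3072\,b^5\inf_f\mathrm{Gap}(f).\qquad∎$$

### B.3 Proof for Corollary 5.3

*The rate.* All features share the same $P,Q,\delta,h$, with $\delta=\tanh(sv_1/\gamma)$. Let $k=\min(m,1/h)\ge1$. The function $F_1$ is concave and nondecreasing, so the maximum defining $F^\star$ is attained at $\pi_j=k/m$. Thus
$$F^\star=\int\min\{k\delta^2P,\ m|\delta|Q\}.$$

Put $\delta_*=\tanh(s^2)$. On $\{|v_1|\ge s\}$ we have $|\delta|\ge\delta_*$, and this set has $P$-probability at least $1/2$. Hence $k\le2/\delta_*^2$, and Lemma B.1(b) gives $F^\star\le4\Omega(m)/\delta_*^2$.

On each half of the same set, keep only the components of $P$ and $Q$ centered at the nearer of $\pm se$. This gives $F^\star\ge\delta_*^2\,\Omega(m)/2$. Theorem 5.2 and Lemma B.3 now give the first claim.

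*The threshold.* We have $\Omega(m)=\mathbb E_p\min(1,m/L)$. By (4), under $p$,
$$\log L=D+2tZ-\tfrac12(1-\gamma^2)(\chi_d^2-d),$$
where $Z$ is standard normal and independent of $\chi_d^2$. This variable has mean $D$ and variance $V$. If $J=D-\log m>0$, Chebyshev's inequality gives $\Omega(m)\le4V/J^2+e^{-J/2}$. The stated condition is therefore sufficient.

Conversely, suppose that $J\le K(1+\sqrt V)$ along a subsequence, for some $K>0$. On the event $\{Z\le-K,\ \chi_d^2\ge d+K\sqrt{2d}\}$ we have
$$\log L\le D-K\sqrt V\le\log m+K.$$
The probability of this event is positive for each $d$. By the central limit theorem, it has a positive limit as $d\to\infty$. So $\Omega(m)$ stays bounded away from zero along the subsequence.

*The gate of [1].* Take $S=\emptyset$, with every feature distributed as in $c_2$. The number $N$ of kept features depends only on the cues, and $\Pr(N=0)=\Phi(t)^m$. If $N=0$, the accuracy is $\Phi(s)$. Given $N\ge1$, the score multiplied by $y$ is Gaussian with mean $s^2(1-N/\gamma)\le0$, so the accuracy is at most $1/2$. Since $a(\emptyset)=\Phi(s)$, the last claim follows. ∎
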